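# THE PRICE OF POTENTIAL REDUCTION IN SHORT-STEP ALGORITHMS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's low complexity algorithm takes steps of length .2 in the scaled space, each of which reduces a primal-only potential function ψ. We determine how much is lost by insisting that ψ never increase, when the directions may be chosen with full knowledge of the problem. Consider problems in n variables, started on the central path, for which at least n³ such steps are needed to attain the required precision. In the worst case, the restriction multiplies the least number of steps by Θ(n^{1/8}). The lower bound holds even if ψ is merely kept at the level O(√n t), where t is the precision. For potential parameter n + ν, with √n ≤ ν ≤ n/ln²n, the factor is Θ((n/ν)^{1/4}).

## 1. Introduction

Most known limits on the performance of interior-point methods are of three kinds:

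i) lower bounds for particular search directions, such as those of Anstreicher [3], Todd and Ye [12], and Bertsimas and Luo [4];

ii) lower bounds for methods confined to a neighborhood of the central path, such as those of Allamigeon, Benchimol, Gaubert and Joswig [1] and Zong, Lee and Yue [14]; and

iii) comparisons between the central path and a shortest curve in the metric of the barrier, due to Nesterov and Todd [8] and Nesterov and Nemirovski [7].

None of these says what is lost by reducing a potential function, an approach that prescribes neither a direction nor a neighborhood. The question arises naturally for the basic algorithm of Todd [10]. That algorithm moves only in the primal space, by *short steps*, that is, steps of scaled length at most .2. Its O(√n t) bound for attaining a gap of 2^{−t} comes from the decrease of

$$\psi(x):=\min_s\phi(x,s).$$

Here φ is the primal-dual potential function of Tanabe [9] and Todd and Ye [11], with parameter q = n + √n, which was also used by Ye [13] and Freund [5]. Todd goes on to look for better directions that preserve this decrease. We ask how far better directions can go.

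Fix a problem, a starting point on the central path, and a target gap. Let $N^*$ be the least number of short steps that reach the target, and let $N_\psi$ be the least number when no step may increase ψ. Nesterov and Nemirovski [7] showed that, for bounded feasible regions, the primal central path is within a factor of order n^{1/4} of a shortest curve, apart from a logarithmic term. Since ψ decreases along that path, their argument bounds $N_\psi/N^*$ with exponent 1/4. We know of no better earlier upper bound, and of no earlier lower bound that grows with n. For comparison, in the primal-dual metric the central path loses only a constant factor [8].

We show that at high precision the exponent is 1/8. More generally, let q = n + ν with √n ≤ ν ≤ n.

- For all large n and all t ≥ √n, there is a problem with $N_\psi=\Omega((n/\nu)^{1/4}N^*)$. When ν = √n, it can be solved in O(n^{1/4}t) short steps, but every sequence of short steps that keeps ψ = O(√n t) needs Ω(n^{3/8}t).
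- For every problem satisfying the assumptions of section 2 and every central starting point,
$$N_\psi=O\big(((n/\nu)^{1/4}+\sqrt{\ln n}\,)(N^*+n^3)\big).$$

The second result asserts the existence of a sequence. It does not give an efficient rule for computing it, and ψ is constant along part of it. Neither result counts iterations of methods that take long steps.

Section 2 collects the facts we need about short steps and ψ. Section 3 gives the example, and section 4 the matching upper bound. Section 5 shows that the additive term in the upper bound cannot be omitted.

## 2. Short steps and the potential function

We consider

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

with n ≥ 2 variables. We assume that the set $F_+(P)$ of positive feasible points is nonempty, that the optimal set is nonempty and bounded, and that $c^Tx$ is not constant on $F_+(P)$. Write $g(x):=c^Tx-v(P)$ for the gap, where v(P) is the optimal value. For feasible x we have $g(x)=x^Ts^*$, where $s^*\ge0$ is an optimal dual slack. Let $p(x):=-\sum_j\ln x_j$ be the barrier function, and e the vector of ones.

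Let $X:=\mathrm{diag}(x)$ and $\|u\|_x:=\|X^{-1}u\|$. A step from x to x′ in $F_+(P)$ is *short* if $\|x'-x\|_x\le.2$. The numbers $N^*$ and $N_\psi$ count short steps from $x^0$ to a point with gap at most a given ε > 0.

Lengths of curves are measured in the norms $\|\cdot\|_x$. Thus a curve from x to x′ has length at least $d(x,x'):=\|\ln x'-\ln x\|$. A short step satisfies

$$d(x,x')\le 1/4,\qquad g(x')\ge.8\,g(x),\tag{1}$$

the latter because $x+5(x'-x)$ is feasible. Conversely, a step with $d(x,x')\le1/6$ is short. Hence a curve of length L can be followed in at most 1 + 6L short steps.

For a vector a ≥ 0 and a scalar β ≥ 0, define

$$I(a):=\int_0^\infty|\{j:a_j>\beta\}|^{1/2}d\beta,\qquad \omega_a(\beta):=\Big(\sum_j\min\{1,\exp(a_j-\beta)\}^2\Big)^{1/2}.$$

Note that $I(a+\alpha e)=I(a)+\alpha\sqrt n$ for α ≥ 0.

**Lemma 1.** We have $\int_0^\infty\omega_a(\beta)d\beta\le I(a)+\sqrt n$. If $|\ln(x_j'/x_j)|\le a_j$ for all j, the segment from x to x′ has length at most $2(I(a)+\sqrt n)$.

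*Proof.* The number $\min\{1,\exp(a_j-\beta)\}$ is the integral of exp(−α) over those α ≥ 0 with $a_j+\alpha>\beta$. By Minkowski's inequality,

$$\int_0^\infty\omega_a(\beta)d\beta\le\int_0^\infty\exp(-\alpha)I(a+\alpha e)\,d\alpha=I(a)+\sqrt n.$$

For 0 < θ ≤ 1/2,

$$\frac{|x_j'-x_j|}{(1-\theta)x_j+\theta x_j'}\le\min\{1/\theta,\exp(a_j)\}.$$

Substituting θ = exp(−β) bounds the length of the first half of the segment by $\int_0^\infty\omega_a$. The second half is symmetric. ∎

For η > 0, let x(η) minimize $\eta c^Tx+p(x)$ over $F_+(P)$. These points form the central path [6], and $s(\eta):=X(\eta)^{-1}e/\eta$ is the corresponding dual central slack. For every feasible x,

$$\sum_j x_j/x_j(\eta)=\eta\,x^Ts(\eta)=n+\eta\,[g(x)-g(x(\eta))].\tag{2}$$

In particular,

$$\eta\,g(x(\eta))\le n,\qquad\text{and}\qquad x\le n\,x(\eta)\ \text{ if }\ g(x)\le g(x(\eta)).\tag{3}$$

Differentiating the optimality conditions gives $X^{-1}x'(\eta)=-\bar c_P$, where $\bar c_P$ is the projection of Xc onto the null space of AX. With $\sigma:=\|\bar c_P\|$, we therefore have along the path

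$$\|x'(\eta)\|_{x(\eta)}=\sigma,\qquad \frac{dg}{d\eta}=-\sigma^2,\qquad \frac{dp}{d\eta}=\eta\sigma^2,\qquad 0<\sigma\le g.\tag{4}$$

The last inequality holds because $x-X\bar c_P/\sigma$ is feasible.

Now let q := n + ν, where √n ≤ ν ≤ n, and set

$$\phi(x,s):=q\ln(x^Ts)+p(x)+p(s)-n\ln n.$$

Let ψ(x) be the infimum of φ(x,s) over positive dual feasible slacks s. Todd [10] observes that the minimizer lies on the dual central path. To make this quantitative, put $\chi(\alpha):=\alpha-1-\ln\alpha\ge0$ and

$$E(x,\eta):=\sum_j\chi\big(x_j/x_j(\eta)\big)=\eta\,[g(x)-g(x(\eta))]+p(x)-p(x(\eta)).$$

**Proposition 1.** Let $\kappa:=q\ln q-n\ln n-\nu\ge0$. For $x\in F_+(P)$:

(a) $\psi(x)=\kappa+\min_{\eta>0}[E(x,\eta)-\nu\ln\eta]$;

(b) $\psi(x)=p(x)+G(g(x))$, where G is smooth and $\nu\le gG'(g)\le q$;

(c) $\psi(x)\ge\nu\ln g(x)$, and $\psi(x(\eta))\le\nu\ln(n/\eta)$;

(d) ψ(x(η)) decreases as η increases.

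*Proof.* We have $q\ln(x^Ts)=\min_\eta[\eta x^Ts-q\ln\eta]+q\ln q-q$. For fixed η, the function $\eta x^Ts+p(s)$ is minimized by s(η). Exchanging the two minimizations gives (a), once we see that the minimum is attained.

By (4), the derivative in η of the expression in (a) is $g(x)-g(x(\eta))-\nu/\eta$. This increases, with positive derivative, from −∞ to g(x) > 0. So there is a unique minimizer $\eta^+$, and it is a smooth function of g = g(x). Hence ψ − p is a smooth function G of g, with $G'=\eta^+$. Moreover $g\eta^+=\nu+\eta^+g(x(\eta^+))$, so (b) follows from (3).

The arithmetic-geometric mean inequality gives $\phi(x,s)\ge\nu\ln(x^Ts)$, with equality at central pairs. This proves (c).

At x = x(η) we have $\eta^+>\eta$. Thus $d\psi(x(\eta))/d\eta=(\eta-\eta^+)\sigma^2<0$, which is (d). ∎

## 3. The basic example

The example has r blocks of variables, all of which must shrink by the same factor. A line segment shrinks the blocks together. We will show that a bound on ψ forces them to shrink one after another, which takes √r times as long.

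Let K ≥ 1 satisfy Kν ≤ n/100, let t ≥ √n, and let ε := 2^{−t}. Throughout this section n exceeds a suitable absolute constant. Put

$$r:=\Big\lfloor\sqrt{n/(100K\nu)}\Big\rfloor,\qquad \Lambda:=(t\ln2)/r,\qquad \lambda_i:=\exp(-i\Lambda).$$

Then $1\le r\le n^{1/4}$, $\lambda_r=\varepsilon$, and $\Lambda\ge100\ln n$. Partition n − 2r − 1 indices into blocks $J_1,\dots,J_r$, each of size at least n/(2r). The problem is

$$
\begin{aligned}
\min\quad&\gamma\\
&\textstyle\sum_{j\in J_i}x_j+u_i=\lambda_{i-1},&&i=1,\dots,r,\\
&\textstyle\sum_{j\in J_i}x_j+v_i=\lambda_i+\gamma,&&i=1,\dots,r,\\
&x_j,\ u_i,\ v_i,\ \gamma\ge0.
\end{aligned}\tag{5}
$$

We continue to write x for the vector of all n variables. The assumptions of section 2 hold, and g(x) = γ. The starting point is $x^0:=x(1)$.

Apply (2) with η = 1 to feasible points with γ = 1, in which a given block either vanishes or has one component equal to $\lambda_{i-1}$. Together with $\gamma^0\le n$, this gives

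$$\frac{\lambda_{i-1}}{n+1}\le x_j^0,\,u_i^0\le\lambda_{i-1}\quad(j\in J_i),\qquad \frac1{n+1}\le v_i^0,\,\gamma^0\le n+1.\tag{6}$$

**Lemma 2.** $N^*=\Theta(\sqrt n\,\Lambda)$.

*Proof.* Take the feasible point with $\gamma=\lambda_r$ and $x_j=\lambda_i/n$ for $j\in J_i$. It has $\lambda_{i-1}/2\le u_i\le\lambda_{i-1}$ and $\lambda_r\le v_i\le1$. By (6), the logarithms of its components differ from those of $x^0$ by at most 2rΛ for the r + 1 variables $v_i$ and γ, and by at most 2Λ for the others. By Lemma 1, the segment joining the two points has length

$$O\big(\sqrt n\,\Lambda+r^{3/2}\Lambda\big)=O(\sqrt n\,\Lambda).$$

Conversely, a point with $\gamma\le\lambda_r$ has $x_j\le2\lambda_i$ for $j\in J_i$. So at least n/2 logarithms must change by at least Λ − ln(2n+2), and (1) gives the lower bound. ∎

We measure the progress of block i by

$$\pi_i(x):=\frac1{|J_i|\Lambda}\sum_{j\in J_i}\ln(\lambda_{i-1}/x_j).$$

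By (6), $\pi_i(x^0)\le.1$. Any point of $F_+(P)$ with $\gamma\le\lambda_i$ has $\pi_i\ge1-(\ln2)/\Lambda\ge.9$.

**Lemma 3.** If $g(x)\ge.8\varepsilon$ and $\psi(x)\le K\nu t$, then $.2<\pi_i(x)<.8$ for at most one i.

*Proof.* By Proposition 1(a), some η > 0 satisfies

$$E(x,\eta)\le K\nu t+\nu\ln\eta.$$

We first show that ln η ≤ t. Since χ(α) ≥ α/2 − ln 2, (2) and (3) give $E(x,\eta)\ge\eta g(x)/2-n$. If ln η > t, it follows that $.4\,\eta2^{-t}-n\le2n\ln\eta$. Hence

$$\exp(t)/t<\eta/\ln\eta\le7.5\,n2^t,$$

which is false for t ≥ √n and large n. Thus $E(x,\eta)\le2K\nu t$.

Next, $|\ln\alpha|\le\chi(\alpha)+1$ for all α > 0. So for every i,

$$|\pi_i(x)-\pi_i(x(\eta))|\le\frac{E(x,\eta)}{|J_i|\Lambda}+\frac1\Lambda\le\frac{4K\nu r^2}{n\ln2}+\frac1\Lambda\le.1.\tag{7}$$

Let γ be the gap of x(η). If $\gamma\le\lambda_i$, then $\pi_i(x(\eta))\ge.9$. If $\gamma\ge\lambda_{i-1}$, then for each $j\in J_i$ there is a feasible point with gap γ and $x_j=\lambda_{i-1}$. In this case (3) gives $x_j(\eta)\ge\lambda_{i-1}/n$, so $\pi_i(x(\eta))\le.1$. At most one i falls in neither case, and (7) completes the proof. ∎

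Now take any sequence of short steps from $x^0$ on which ψ ≤ Kνt, and stop it when the gap is first at most ε. By (1), Lemma 3 applies to every iterate.

Each $\pi_i$ goes from at most .1 to at least .9. One step changes it by at most $1/(4\Lambda\sqrt{|J_i|})$. So the number of iterates with $.2<\pi_i<.8$ is at least

$$2.4\,\Lambda\sqrt{|J_i|}-1\ge\Lambda\sqrt{n/r}.$$

By Lemma 3 these r sets of iterates are disjoint. The sequence therefore has at least $\Lambda\sqrt{nr}$ steps, and we have proved

**Theorem 1.** Let n be sufficiently large, K ≥ 1, √n ≤ ν ≤ n/(100K), and t ≥ √n. For problem (5), started at x(1) with ε = 2^{−t}, we have $N^*=\Theta(\sqrt{K\nu}\,t)$. Every sequence of short steps that attains this precision while keeping ψ ≤ Kνt has

$$\Omega\big((n/(K\nu))^{1/4}\,N^*\big)$$

steps. The implied constants are absolute.

Since $\psi(x^0)\le\nu\ln n\le\nu t$, the case K = 1 bounds $N_\psi$. For ν > n/100 the same bound on $N_\psi$ is trivial, because $N_\psi\ge N^*$. The theorem also covers any method with short primal steps for which there are dual slacks $s^k$ with $\phi(x^k,s^k)\le K\nu t$, however those slacks are chosen.

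## 4. Analysis of the general case

We now construct, for an arbitrary problem and a central $x^0$, a short sequence along which ψ never increases.

The idea is to let a guide point run ahead along chords of the central path. The iterate is a mixture of the guide point and a very small multiple of $x^0$. This multiple dominates the gap but affects only a few components, so it can be adjusted cheaply to keep ψ constant.

Scaling the variables and c changes ψ only by a constant. We may therefore assume that $x^0=e$, $g(x^0)=1$ and ε < 1. Set

$$S:=N^*+n^3,\qquad R:=(n/\nu)^{1/4}+\sqrt{\ln n},\qquad T:=\ln\frac{q+1}{\varepsilon},\qquad \tau_0:=\frac{16S}{\sqrt\nu}.$$

We aim to show that $N_\psi=O(RS)$.

For τ ≥ 0, let z(τ) be the central point with gap exp(−τ). Let η(τ) be its parameter, and put h(τ) := p(z(τ)). Note that z(τ) minimizes p among feasible points with the same gap. By (4), $d(1/g)/d\eta\le1$. Together with (3) and (4), this gives

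$$\exp(\tau)-1\le\eta(\tau)\le n\exp(\tau),\qquad h(0)=0,\qquad 0<h'(\tau)\le n.\tag{8}$$

Following [7], we estimate lengths on the central path by the Cauchy–Schwarz inequality. By (4), the arc from $\eta_1$ to $\eta_2$ has length at most $(\Delta p\cdot\ln(\eta_2/\eta_1))^{1/2}$, where Δp is the increase in p. Beyond $x^0$, the part with η ≤ 1 has length at most 1, since σ ≤ g ≤ 1. Hence

$$\text{length of }z[0,\tau]\le1+\sqrt{h(\tau)(\tau+\ln n)},\tag{9}$$

$$\text{length of }z[\tau,\tau']\le\sqrt n\,(\tau'-\tau+\ln 2n)\qquad(1\le\tau\le\tau').\tag{10}$$

We also use the max central path of Allamigeon, Dadush, Loho, Natura and Végh [2]. Let $M_j(\tau)$ be the maximum of $x_j$ over feasible points with gap at most exp(−τ), and put

$$a_j(\tau):=\ln\big(M_j(0)/M_j(\tau)\big).$$

Each $a_j$ is nondecreasing. Mixing a maximizer with an optimal solution shows that it is 1-Lipschitz. By (3), $M(\tau)/n\le z(\tau)\le M(\tau)$, so

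$$|\ln z_j(\tau)+a_j(\tau)|\le\ln n.\tag{11}$$

Let $\bar a:=a(T)+(\ln n)e$, and let $\hat x$ be the last point of a sequence attaining $N^*$. Then $\bar a_j\le|\ln\hat x_j|+\ln(n^2(q+1))$. By (1), both $\|\ln\hat x\|$ and ln(1/ε) are at most $N^*/4$. Consequently

$$\|\bar a\|\le S,\qquad T\le S,\qquad h(T)\le\sqrt n\,S,\qquad z_j(\tau)\ge\exp(-\bar a_j)\quad(\tau\le T).\tag{12}$$

If $T\le2\tau_0$, or if n is below any fixed constant, then z[0,T] has length O(RS) by (9) and (12). In that case Proposition 1(d) finishes the argument. So assume that $T>2\tau_0$ and that n is large.

**Lemma 4.** There is a piecewise smooth curve y(ρ), $\tau_0\le\rho\le T$, in $F_+(P)$ such that:

(a) $g(y(\rho))=\exp(-\rho)$ and $y_j(\rho)\ge\exp(-\bar a_j)$;

(b) $y(\rho)=z(\rho)$ for $\rho\le2\tau_0$;

(c) p(y(ρ)) is nondecreasing and at most $h(\rho)+\nu\rho/4$;

(d) its length L is O(RS).

Also $I(\bar a)=O(RS)$.

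*Proof.* Let $\rho_0:=2\tau_0$, and define $\rho_1,\rho_2,\dots$ by

$$h(\rho_i)-h(\rho_{i-1})=\nu\rho_{i-1}/4.$$

At the first index ℓ for which this equation has no solution below T, put $\rho_\ell:=T$. By (12),

$$\sum_{i=0}^{\ell-2}\rho_i\le H:=4\sqrt n\,S/\nu.\tag{13}$$

In particular ℓ = O(√n). Beyond $\rho_0$, let y follow the segments joining successive points $z(\rho_i)$, parametrized by the gap. Then (a) and (b) hold.

On the i-th segment p is convex, and $p(y(\rho))\ge h(\rho)\ge h(\rho_{i-1})$, which is its initial value. So p is nondecreasing there. It is thus at most $h(\rho_i)\le h(\rho)+\nu\rho/4$, which proves (c).

The central part of y has length O(RS) by (9). For the rest, put $\delta^i:=a(\rho_i)-a(\rho_{i-1})\ge0$. By (11) and Lemma 1, the segments have total length at most $2\sum_iI(\delta^i)+O(n\ln n)$.

Let $n_i(\beta):=|\{j:\delta^i_j>\beta\}|$, and let μ(β) be the number of i with $n_i(\beta)>0$. Any such i has $\rho_i-\rho_{i-1}>\beta$. If k of these indices are at most ℓ − 2, the corresponding $\rho_i$ exceed β, 2β, …, kβ. Then $k^2\beta/2\le H$ by (13). Hence

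$$\mu(\beta)\le2+\sqrt{2H/\beta}.$$

Also μ(β) = 0 for β ≥ S. Put $\beta_0:=S/\sqrt n$. The vectors $\delta^i$ are nonnegative with sum at most $\bar a$, so

$$\int_0^\infty(\beta+\beta_0)\sum_in_i(\beta)\,d\beta=\sum_{i,j}\Big(\tfrac12(\delta^i_j)^2+\beta_0\delta^i_j\Big)\le\tfrac32S^2.$$

Two applications of the Cauchy–Schwarz inequality now give

$$
\begin{aligned}
\Big(\sum_iI(\delta^i)\Big)^2&\le\Big(\int_0^S\big(\mu(\beta)\textstyle\sum_in_i(\beta)\big)^{1/2}d\beta\Big)^2\\
&\le\tfrac32S^2\int_0^S\frac{\mu(\beta)}{\beta+\beta_0}\,d\beta\\
&\le\tfrac32S^2\Big(2\ln(1+\sqrt n)+\pi\sqrt{2H/\beta_0}\Big).
\end{aligned}
$$

Since $H/\beta_0=4n/\nu$, this is O(R²S²), which proves (d). The same calculation for the single vector $\bar a$, with μ ≤ 1, gives $I(\bar a)=O(S\sqrt{\ln n})$. ∎

We now form the mixtures. For $\tau_0\le\rho\le T$ and $\tau_0/2\le\tau\le\rho-\ln q$, define

$$w(\tau,\rho):=\theta e+(1-\theta)y(\rho),\qquad\theta:=\exp(-\tau).$$

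In this range θ ≤ 1/2 and $g(y(\rho))\le\theta/q$. We write ω for $\omega_{\bar a}$.

**Lemma 5.** In this range, wherever the derivatives exist,

$$\|\partial_\tau w\|_w\le4\omega(\tau)\le4\sqrt\nu,\qquad \partial_\tau\psi(w)\le-\nu/4,\tag{14}$$

$$\|\partial_\rho w\|_w\le\|y'\|_y,\qquad \partial_\rho\psi(w)\ge-\sqrt\nu\,\|y'\|_y-1.\tag{15}$$

*Proof.* Put $m_j:=\min\{1,\exp(\bar a_j-\tau)\}$. By (12), at most $(4S/\tau_0)^2=\nu/16$ indices have $\bar a_j>\tau_0/4$. The others have $m_j\le\exp(-\tau_0/4)\le1/(16n)$. Thus $\sum_jm_j\le\nu/8$, and so $\omega(\tau)\le\sqrt\nu$.

Let $\vartheta_j:=\theta/w_j\le1$. Lemma 4(a) gives $\vartheta_j\le2m_j$. Hence $\sum_j\vartheta_j\le\nu/4$ and $\|\vartheta\|\le\sqrt\nu$.

We have $\partial_\tau w=-\theta(e-y)$. Therefore

$$|\partial_\tau w_j|/w_j\le\vartheta_j+2\theta\le4m_j,\qquad \partial_\tau p(w)\le\sum_j\vartheta_j\le\nu/4.$$

Next, $g(w)=\theta(1-g(y))+g(y)$, and the first term is at least the second. So $\partial_\tau\ln g(w)\le-1/2$. By Proposition 1(b), $\partial_\tau G(g(w))\le-\nu/2$. This proves (14).

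For (15), note that $\partial_\rho w_j/w_j=(1-\vartheta_j)y_j'/y_j$. This gives the first inequality. With Lemma 4(c), it also gives

$$\partial_\rho p(w)=\frac{d}{d\rho}p(y)+\sum_j\vartheta_jy_j'/y_j\ge-\sqrt\nu\,\|y'\|_y.$$

Finally, $\partial_\rho G(g(w))\ge-q\,g(y)/g(w)\ge-1$, since g(w) ≥ θ. ∎

For each $\rho\in[\tau_0,T]$, put

$$u(\rho):=w(\rho-\ln q,\rho),\qquad\bar u(\rho):=w(\tau_0/2,\rho),$$

and let $\hat u(\rho)$ be the central point with the same gap as u(ρ). That gap is

$$(q+1)\exp(-\rho)-q\exp(-2\rho).\tag{16}$$

It decreases with ρ, and it lies between $q\exp(-\rho)$ and $(q+1)\exp(-\rho)$.

Let $\Gamma_\rho$ be the path of two segments from $\hat u(\rho)$ through u(ρ) to $\bar u(\rho)$. The first segment may be a single point. Set

$$\Psi:=\psi(\hat u(\tau_0)),\qquad B:=\nu\ln2n+n\ln2+q\ln(q+1),\qquad\tau_1:=\tau_0+B/\nu.$$

Since B = O(n ln n), we have $B<\nu\tau_0/2$. In particular $\tau_1<2\tau_0$.

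**Lemma 6.** The function ψ increases strictly along $\Gamma_\rho$, and it takes the value Ψ at a unique point ξ(ρ). If $\rho\ge\tau_1$, this point lies on the second segment. Moreover, if the values of ψ at $x,x'\in\Gamma_\rho$ differ by a sufficiently small δ, then $d(x,x')=O(\sqrt\delta)$, with absolute constants.

*Proof.* On the first segment the gap is constant and p is minimized at $\hat u(\rho)$. If x precedes x′ there, then $\nabla p(x)^T(x'-x)\ge0$, and so

$$\psi(x')-\psi(x)=p(x')-p(x)\ge\sum_j\chi(x_j'/x_j).$$

This shows strict increase. It also gives the distance bound, because χ(α) ≥ (ln α)²/3 whenever χ(α) is small. On the second segment, (14) gives strict increase and $d(x,x')\le16\delta$. For points on different segments, apply these bounds on each side of u(ρ).

It remains to locate the value Ψ. We have $u(\rho)\ge y(\rho)/2$ and $g(u(\rho))\le(q+1)g(y(\rho))$. Proposition 1(b),(c) and (8) then give

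$$\psi(u(\rho))\le-\nu\rho+B+p(y(\rho))-h(\rho).\tag{17}$$

Taking $\rho=\tau_0$ here, and using Proposition 1(c) for the lower bound, we get

$$-\nu\tau_0\le\Psi\le-\nu\tau_0+B.$$

At one end of $\Gamma_\rho$, Proposition 1(d) gives $\psi(\hat u(\rho))\le\Psi$. At the other, Proposition 1(c) gives $\psi(\bar u(\rho))\ge-\nu\tau_0/2>\Psi$. So ξ(ρ) exists.

For $\tau_1\le\rho\le2\tau_0$, (17) gives $\psi(u(\rho))\le-\nu\rho+B\le-\nu\tau_0$. For $\rho\ge2\tau_0$, (17) and Lemma 4(c) give $\psi(u(\rho))\le-\tfrac34\nu\rho+B\le-\nu\tau_0$. In both cases $\psi(u(\rho))\le\Psi$, so ξ(ρ) lies on the second segment. ∎

The sequence is built in four stages.

**Stage 1.** Follow the central path from $x^0$ to $\hat u(\tau_0)=\xi(\tau_0)$. Here ψ decreases, and the length is O(RS) by (9) and (12).

**Stage 2.** Move from $\xi(\tau_0)$ to $\xi(\tau_1)$ as follows. We have $\tau_1-\tau_0=O(\sqrt n\ln n)$. By (10) and (14)–(16), each of the curves $\hat u$, u and $\bar u$ has length O(n ln n) on this interval. Divide the interval into $O(n^{5/2}\ln n)$ pieces, on each of which all three curves have length at most $n^{-3/2}$.

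Let [ρ,ρ′] be one piece. The point ξ(ρ) is a convex combination of two adjacent corners of $\Gamma_\rho$. Let $\tilde x$ be the same combination of the corners of $\Gamma_{\rho'}$. The components of these two points agree to within a factor $\exp(n^{-3/2})$. So do their gaps, because $g(x)=x^Ts^*$ with $s^*\ge0$. Hence

$$d(\xi(\rho),\tilde x)\le1/n,\qquad|\psi(\tilde x)-\Psi|\le(n+q)n^{-3/2}\le3/\sqrt n.$$

By Lemma 6, $d(\tilde x,\xi(\rho'))=O(n^{-1/4})$. Since n is large, the step from ξ(ρ) to ξ(ρ′) is short. This stage takes O(S) steps, with ψ = Ψ at every iterate.

**Stage 3.** Follow $\xi(\rho)=w(\tau(\rho),\rho)$ for $\tau_1\le\rho\le T$. Again ψ = Ψ throughout. By the implicit function theorem and Lemma 5, τ(ρ) is continuous and piecewise smooth, with

$$\tau'(\rho)=\frac{\partial_\rho\psi(w)}{|\partial_\tau\psi(w)|}\ge-\frac4\nu\big(\sqrt\nu\,\|y'\|_y+1\big).$$

So $V:=\int\max\{-\tau',0\}\,d\rho$ is at most $(4/\nu)(\sqrt\nu L+T)$. Writing $|\tau'|=\tau'+2\max\{-\tau',0\}$, we bound the length of this stage by

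$$L+4\int\omega(\tau(\rho))\,|\tau'(\rho)|\,d\rho\le L+4\int_0^\infty\omega(\beta)\,d\beta+8\sqrt\nu\,V.$$

This is O(RS) by Lemmas 1 and 4 and (12).

**Stage 4.** Move along $\Gamma_T$ from ξ(T) to u(T). Here ψ decreases, and the length is at most $4\int_0^\infty\omega=O(RS)$. By (16), $g(u(T))\le\varepsilon$.

Replacing the curves of stages 1, 3 and 4 by short steps along them, we obtain

**Theorem 2.** Let (P) satisfy the assumptions of section 2, let $x^0$ lie on the central path, and let √n ≤ ν ≤ n. For every ε > 0,

$$N_\psi\le C\big((n/\nu)^{1/4}+\sqrt{\ln n}\,\big)\,(N^*+n^3),$$

where C is an absolute constant.

In Theorem 1, $N^*$ grows without bound as t increases. The two theorems therefore give

**Corollary 1.** For √n ≤ ν ≤ n/ln²n, the supremum of $N_\psi/N^*$ over problems in n variables, central starting points, and target gaps with $N^*\ge n^3$ is Θ((n/ν)^{1/4}). For q = n + √n it is Θ(n^{1/8}).

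For q = 2n, the other value tested in [10], Theorem 2 bounds the same supremum by $O(\sqrt{\ln n})$.

## 5. Low precision

We have not tried to minimize the term n³ in Theorem 2. We end by showing that some additive term is necessary.

Let ν = √n with n large. Put k := ⌈3ν⌉, M := n − k − 2 and β := M/(40k) − 1 ≥ 1. Consider

$$\min\Big\{\sum_{j=1}^kx_j+4ky:\ \ y+u=1,\ \ w_l=y+\beta\ \ (l=1,\dots,M),\ \ x,y,u,w\ge0\Big\},$$

started at the central point with η = 1, and with target ε := 2k.

**Proposition 2.** For this problem $N^*=O(\ln n)$, while $N_\psi\ge2n^{1/4}$.

*Proof.* On the central path,

$$x_j=1/\eta,\qquad 4k\eta+1/u=1/y+M/(y+\beta).$$

Thus 1/u ≥ 8k whenever η ≤ 8, and 1/u ≤ 80k + 2 at η = 1. Lowering y to 1/4 with the $x_j$ fixed reaches the target. The length of this segment is at most

$$\ln4+\ln(80k+2)+\sqrt M/\beta=O(\ln n).$$

Now take a point with gap at most 2k at which ψ does not exceed its initial value. It has u ≥ 1/2. By Proposition 1(a), it satisfies E ≤ ν ln η for some η.

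If η ≤ 8, the term of E belonging to u is at least χ(4k) ≥ 2k − 1 > ν ln 8, which is impossible. So η > 8. Each j with $x_j\ge1/2$ then contributes at least χ(η/2) ≥ (ln η)/2 to E, so there are at most 2ν such indices.

At least ν of the $x_j$ have therefore fallen from 1 to below 1/2. By (1), this takes at least $4\sqrt\nu\ln2>2n^{1/4}$ short steps. ∎
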